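# Parallel Nash Policy Optimization: Near-Optimal Iteration Complexity under General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment under general preferences asks for the Nash policy of a KL-regularized two-player game. With regularization parameter $\tau$, iterative Nash policy optimization (INPO) reaches KL error $\epsilon$ in $O(1/(\tau^2\epsilon))$ iterations, and extragradient methods need $\tilde O(\tau^{-1}\log(1/\epsilon))$. These methods obtain win rates against one opponent at a time. We let each iteration evaluate $k$ opponents in parallel and show that, for every $k$, the iteration complexity is
$$\tilde\Theta\big(\tau^{-1/2}+(k\tau^2)^{-1/3}\big).$$
Our algorithm, parallel Nash policy optimization (PNPO), converges in the last iterate at an essentially linear rate. It needs no bounded density ratio assumption, and it depends on the response space only through the divergence of the Nash policy from the reference policy. Its duality gap after $T$ iterations is $\tilde O(T^{-2}+k^{-1/2}T^{-3/2})$. With $k=\tau^{-1/2}$, it matches the query count of extragradient up to logarithmic factors in quadratically fewer iterations. The matching lower bound holds for all randomized algorithms, even with exact win rates against arbitrary opponents.

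## 1 Introduction

Reinforcement learning with human feedback (RLHF) usually summarizes preferences by a scalar reward, which cannot express preference cycles. Munos et al. (2024) avoid this restriction by treating the preference probability as the payoff of a symmetric game. Both players pay a KL penalty of weight $\tau$ for leaving a reference policy, and the goal is the Nash policy $\pi^*$.

Zhang et al. (2024) solve this game with INPO, which runs online mirror descent (OMD) in self-play. Their analysis assumes exact win rates and a bound $B$ on the log density ratios of the iterates. They prove a duality gap of $\tilde O(T^{-1/2})$ for the averaged policy and the last-iterate bound
$$\mathrm{KL}(\pi^*\|\pi_T)\le \frac{32\max(B\tau,1)^2}{\tau^2(T+1)}.$$
Optimistic and extragradient methods improve these rates to $\tilde O(1/T)$ and $e^{-\Omega(\tau T)}$ (Cen et al., 2021; Zhang et al., 2025; Zhou et al., 2025). For unregularized games, Karmarkar et al. (2026) obtain a gap of $\tilde O(T^{-3/2})$ from $T$ queries. This query count is optimal up to logarithms (Kornowski and Shamir, 2025; Wu and Fang, 2026).

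However, alignment pipelines collect feedback in large batches over few iterations. INPO itself is run for three. The results above do not say how few iterations suffice when each one evaluates several opponents. We answer this question for every batch size.

**Contributions.** We propose **P**arallel **N**ash **P**olicy **O**ptimization (**PNPO**). It takes long OMD steps against an opponent that it constructs from responses sampled from its own policies. With $k$ opponents per iteration, it attains the bounds in Table 1 (Theorems 5 and 6). To our knowledge, these improve polynomially on all previous iteration bounds as soon as $k$ is a positive power of $1/\tau$ or $1/\epsilon$, respectively.

We also prove that the joint dependence on $\tau$ and $k$ is optimal up to logarithms (Theorem 7). Thus $k$ parallel opponents give a speedup of $k^{1/3}$ until $k\approx\tau^{-1/2}$, and larger polynomial batches give no further polynomial speedup.

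*Table 1: Iteration complexity. Logarithmic factors and divergences from the reference policy are suppressed.*

| Method | Opponents per iteration | KL error $\epsilon$ | Duality gap $\epsilon$, uniformly in $\tau$ |
|---|---|---|---|
| INPO | 1 | $\tau^{-2}\epsilon^{-1}$ | $\epsilon^{-2}$ |
| Optimistic, extragradient | 1 | $\tau^{-1}\log\frac1\epsilon$ | $\epsilon^{-1}$ |
| Karmarkar et al. (2026) | 1 | – | $\epsilon^{-2/3}$ (for $\tau=0$) |
| **PNPO** | $k$ | $(\tau^{-1/2}+(k\tau^2)^{-1/3})\log\frac1\epsilon$ | $\epsilon^{-1/2}+(k\epsilon^2)^{-1/3}$ |
| **Lower bound** | $k$ | $\tau^{-1/2}+(k\tau^2)^{-1/3}$ | $\epsilon^{-1/2}+(k\epsilon^2)^{-1/3}$ |

## 2 Preliminaries

**Notations.** As in the analysis of Zhang et al. (2024), we fix one prompt and omit it. The response space $\mathcal Y$ is the finite support of the reference policy $\pi_{\rm ref}$, and a policy is a distribution on $\mathcal Y$. Products and scalar functions of vectors act coordinatewise, and $e_y$ is the point mass at $y$. We write $\mathrm{Hel}^2(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2^2$ and recall that $\frac14\|\pi-\pi'\|_1^2\le \mathrm{Hel}^2(\pi,\pi')\le\mathrm{KL}(\pi\|\pi')$. Constants hidden in $O(\cdot)$ are universal.

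**General Preference Oracle.** Preferences satisfy $\mathbb P(y\succ y')+\mathbb P(y'\succ y)=1$. Hence $A(y,y')=\mathbb P(y\succ y')-\frac12$ is skew-symmetric with entries in $[-\frac12,\frac12]$.

**Definition 1 (Iteration with $k$ Opponents).** A *query* submits an opponent policy $\nu$ and returns the win rates $(\mathbb P(y\succ\nu))_{y\in\mathcal Y}$, or equivalently $A\nu$. An *iteration* consists of at most $k$ queries, all chosen before any of them is answered.

The guarantees for INPO are proved in this model with $k=1$. By querying a response $y$ we mean querying $e_y$. For any real vector $v$, two queries give $Av$, one for its positive part and one for its negative part.

**Nash Policy and Duality Gap.** The objective of the game is
$$J(\pi_1,\pi_2)=\tfrac12+\pi_1^\top A\pi_2-\tau\mathrm{KL}(\pi_1\|\pi_{\rm ref})+\tau\mathrm{KL}(\pi_2\|\pi_{\rm ref}).$$
By symmetry,
$$\mathrm{DualGap}(\pi):=\max_uJ(u,\pi)-\min_uJ(\pi,u)=2\max_uJ(u,\pi)-1.$$
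The best response to $\pi$ is $\mathrm{br}(\pi)\propto\pi_{\rm ref}\exp(A\pi/\tau)$, and $\pi^*$ is its unique fixed point. In particular, $|\log(\pi^*/\pi_{\rm ref})|\le1/\tau$. Substituting these formulas into $J$ gives
$$\tau\mathrm{KL}(\pi\|\pi^*)=J(\pi^*,\pi)-\tfrac12\le\tfrac12\mathrm{DualGap}(\pi)=\tau\mathrm{KL}(\pi\|\mathrm{br}(\pi)).\tag{1}$$
We assume $\tau\le1/4$. For larger $\tau$, replacing $(A,\tau)$ by $(A/(4\tau),1/4)$ leaves $\pi^*$ unchanged.

Let $\Pi_0$ be the set of policies for which the range of $\log(\pi/\pi_{\rm ref})$ has length at most $2/\tau$. Our iterates lie in $\Pi_0$ by construction.

## 3 Algorithm

We first describe an ideal OMD step with a large step size $\gamma$. We then compute it from a batch of $\tilde O(\gamma^2)$ sampled responses and a logarithmic number of other queries. Finally, we show how successive steps can share nearly the same batch.

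### 3.1 A Long Mirror Descent Step

Fix the current policy $\pi\in\Pi_0$ and a step size $1\le\gamma\le1/(2\tau)$. Define
$$K=\mathrm{KL}(\pi^*\|\pi),\qquad b=-\tau\log(\pi/\pi_{\rm ref}),\qquad M=A+b\mathbf 1^\top-\mathbf 1b^\top.$$
The matrix $M$ is skew-symmetric with entries bounded by $3$, and $Mv$ is known whenever $Av$ is.

Samples from $\pi$ describe an opponent well only where its density relative to $\pi$ is bounded. We therefore split the opponent into a part of bounded density and an excess, and we cap the mass of the excess.

Let $\delta\in(0,1/e)$ solve $\delta\log(1/\delta)=1/(500\gamma)$. Let $\varphi$ be the continuous function with $\varphi(t)=0$ for $t\le2$ and $\varphi'(t)=\min\{1,\delta^{3-t}\}$ for $t>2$. Put
$$g(u)=\varphi(e^u),\qquad f(u)=e^u-g(u).$$
For a logit vector $\theta\in\mathbb R^{\mathcal Y}$, let $\lambda(\theta)$ be the smallest $\lambda\ge0$ with $\langle\pi,g(\theta-\lambda)\rangle\le\delta$. Define
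$$p(\theta)=\pi f(\theta),\qquad q(\theta)=\pi\, g(\theta-\lambda(\theta)),\qquad x(\theta)=p(\theta)+q(\theta),$$
$$s(\theta)=\frac{\log2}{\lambda(\theta)+\log2},\qquad a(\theta)=s(\theta)\,x(\theta).$$
The ideal step is
$$\theta^\circ=\gamma Mx(\theta^\circ),\qquad a^\circ=a(\theta^\circ),\qquad \pi^+\propto\pi\exp(\gamma Ma^\circ).\tag{2}$$
With $\nu=a^\circ/\|a^\circ\|_1$ and $1/\eta=\gamma\|a^\circ\|_1$, it reads
$$\pi^+(y)\propto\exp\big(\mathbb P(y\succ\nu)/\eta\big)\,\pi_{\rm ref}(y)^{\tau/\eta}\,\pi(y)^{1-\tau/\eta}.$$
This is the INPO update with the opponent $\pi$ replaced by $\nu$.

**Lemma 2 (Progress of the Long Step).** *The equation for $\theta^\circ$ has a unique solution, and*
$$\mathrm{KL}(\pi^*\|\pi^+)\le K-\min\{\gamma\tau K/2,\ \delta/4\}.$$
*Moreover, $\|x(\theta^\circ)-\pi\|_1$ and $\|a^\circ-\pi\|_1$ are both at most $10\sqrt{K/\delta}$.*

The proof is in Appendix A.1. It shows that whenever the cap shortens the step, the divergence drops by at least $\delta/4$.

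### 3.2 Computing the Opponent in Few Iterations

A *sample set* is a random set that contains each response $y$ independently with probability $\pi(y)$. Its expected size is one. Let $\alpha=1/(2\cdot10^4\gamma^2)$ and $N=\lceil4/\alpha\rceil$.

We keep two logit vectors $\theta$ and $\vartheta$, both initialized to $\gamma M\pi$, and run $R$ epochs. Each epoch stores its starting point $(\bar\theta,\bar\vartheta)$. It then applies the following simultaneous update $N$ times, each time with a new sample set $S$:
$$\begin{gathered}
\hat p=p(\bar\theta)+\sum_{y\in S}\big(f(\theta(y))-f(\bar\theta(y))\big)e_y,\\
\theta\leftarrow\frac{\theta+\alpha\gamma M(\hat p+q(\vartheta))}{1+\alpha},\qquad
\vartheta\leftarrow\frac{\vartheta+\alpha\gamma M(\hat p+q(\bar\vartheta))}{1+\alpha}.
\end{gathered}\tag{3}$$
The output is $\tilde a=a\big(\gamma M(p(\theta)+q(\vartheta))\big)$.

The update of $\vartheta$ freezes the excess, so it needs no new query. The update of $\theta$ uses the current excess, but $\theta$ is read only at sampled responses. Skew-symmetry supplies those coordinates from queries already made.

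**Lemma 3 (Cost and Accuracy of the Opponent).** *Once all responses in the $RN$ sets have been queried, $\tilde a$ can be computed with $O(R)$ further queries. If the sets are independent sample sets, then*
$$\mathbb E\|\tilde a-a^\circ\|_1\le O\big(\gamma^22^{-R/2}\sqrt{K/\delta}\big).$$

See Appendix A.2 for the proof.

### 3.3 Parallel Nash Policy Optimization Algorithm

Fresh sample sets at every step would cost too many queries. We instead generate them from common random seeds, so that nearby policies have nearly the same sets. This requires two further ingredients.

First, the policies must not depend on the seeds. We ensure this with high probability by rounding. The procedure $\mathrm{Step}(\pi)$ is as follows.

1. Compute $\tilde a$ as in Section 3.2.
2. Draw a fresh uniform $u\in[0,1)^{\mathcal Y}$ and set $\hat a=\pi+\xi\lfloor(\tilde a-\pi)/\xi+u\rfloor$.
3. Form the policy proportional to $\pi\exp(\gamma M\hat a)$.
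4. Clip each coordinate to $[e^{-1/\tau}\pi_{\rm ref}(y),\,e^{1/\tau}\pi_{\rm ref}(y)]$, renormalize, and return the result.

Second, the policies together must not cover too many responses. For this we average each new policy with an earlier checkpoint. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$.

Let $D\in[1,1/\tau]$ be a known upper bound on $\mathrm{KL}(\pi^*\|\pi_{\rm ref})$. The value $1/\tau$ is always valid. For an accuracy $\epsilon\in(0,\frac12]$ and a failure probability $\beta\in(0,\frac12]$, put
$$L=\log\frac{\log(2/\epsilon)}{\tau\beta},\qquad H=\lceil\log_2(D/\epsilon)\rceil.$$
The algorithm has $H$ phases. A phase with error bound $d$ uses $\bar d=\max\{d,1\}$ and
$$\gamma=\min\Big\{(\bar d\tau)^{-1/2},\Big(\frac{k}{\bar d\tau}\Big)^{1/3}\Big\},\qquad\mu=\min\Big\{\frac{\gamma\tau}2,\frac{\delta}{8d}\Big\}.\tag{4}$$
Note that $1\le\gamma\le\tau^{-1/2}\le1/(2\tau)$. The number of steps $m=2^I$ is the least power of two with $m\ge2/\mu$. The remaining parameters are
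$$\omega=\frac1{8(I+1)},\qquad\xi=e^{-C_1L}\sqrt d,\qquad R=\lceil C_2L\rceil,$$
where $C_1$ and then $C_2$ are sufficiently large universal constants.

> **Algorithm 1: Parallel Nash Policy Optimization (PNPO)**
>
> **Input:** $\tau,k,D,\epsilon,\beta,\pi_{\rm ref}$. Initialize $\pi_0\leftarrow\pi_{\rm ref}$.
>
> **For** $d=D,D/2,\dots,D/2^{H-1}$:
>
> 1. Draw independent uniform seeds $U_j(y)\in[0,1]$ for $j\le RN$ and $y\in\mathcal Y$.
> 2. **For** $t=1,\dots,m$:
>    - Set $S_j=\{y:U_j(y)\le\pi_{t-1}(y)\}$ for all $j$.
>    - Query the responses in $\bigcup_jS_j$ that have not yet been queried, $k$ per iteration.
>    - Using these sets, compute $\pi_t\propto\mathrm{Step}(\pi_{t-1})^{1-\omega}\,\pi_{t^-}^{\omega}$.
> 3. Set $\pi_0\leftarrow\pi_m$.
>
> **Output** the last policy $\hat\pi$.

**Proposition 4 (Guarantee for One Phase).** *Suppose a phase starts from $\pi_0\in\Pi_0$ with $\mathrm{KL}(\pi^*\|\pi_0)\le d$. With probability at least $1-\beta/H$, it takes $O(L^3/(\gamma\tau))$ iterations and ends with $\mathrm{KL}(\pi^*\|\pi_m)\le d/2$.*

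The proof is in Appendix A.3. Summing over the phases gives our main result.

**Theorem 5 (Last-Iterate Convergence for PNPO).** *For every preference oracle and every $k\ge1$, with probability at least $1-\beta$, PNPO outputs a policy with $\mathrm{KL}(\pi^*\|\hat\pi)\le\epsilon$ after*
$$O\left(L^3\left[\frac{\sqrt D+\log(1/\epsilon)}{\sqrt\tau}+\frac{D^{1/3}+\log(1/\epsilon)}{(k\tau^2)^{1/3}}\right]\right)$$
*iterations.*

We also obtain a duality gap bound that does not deteriorate as $\tau\to0$.

**Theorem 6 (Duality Gap Bound for PNPO).** *Let $\tau\in[0,\frac14]$ and $D_{\max}=\max\{1,\max_\pi\mathrm{KL}(\pi\|\pi_{\rm ref})\}$. Run PNPO with regularization $\tau'=\max\{\tau,\epsilon/(4D_{\max})\}$, with $D=\min\{D_{\max},1/\tau'\}$, and with accuracy $\epsilon^2/72$. With probability at least $1-\beta$, its last policy has duality gap at most $\epsilon$ in the $\tau$-regularized game after*
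$$D_{\max}\Big(\epsilon^{-1/2}+(k\epsilon^2)^{-1/3}\Big)\cdot\mathrm{polylog}\frac{D_{\max}}{\epsilon\beta}$$
*iterations.*

Both theorems are proved in Appendix A.4.

### 3.4 Discussion

PNPO saves iterations by making more queries in each one. At $k=1$, Theorem 6 recovers the exponent $2/3$ of Karmarkar et al. (2026), whose algorithm is deterministic. At $k=\lceil\epsilon^{-1/2}\rceil$, it takes $\tilde O(\epsilon^{-1/2})$ iterations and $\tilde O(1/\epsilon)$ queries in total.

The theorem also applies to their general zero-sum games. For a payoff matrix $G$ with entries in $[-1,1]$, take $A((i,j),(i',j'))=(G_{ij'}-G_{i'j})/4$ and output the two marginals.

Several ingredients come from earlier work:

- Solving a proximal step (Nemirovski, 2004) by variance-reduced sampling is due to Carmon et al. (2019).
- Karmarkar et al. (2026) use steps that either have full length or move far. They also regularize toward several earlier points to limit total movement, and our checkpoints are a variant of that idea.
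- Reusing samples across accurately solved subproblems is the idea of Jin et al. (2025). Random rounding as a way to reuse randomness goes back to Saks and Zhou (1999).

The new components are the capped step (2), the update (3), which needs no adaptive query within an epoch, and the bound on the number of responses sampled over a whole phase.

## 4 Lower Bound

Both terms in Theorem 5 are necessary.

**Theorem 7 (Lower Bound for $k$ Opponents per Iteration).** *There is a universal $c>0$ with the following property. Let $k\ge1$, $\tau\in(0,\frac14]$, $\Lambda=\log(k/\tau)$, and*
$$1\le T\le c\max\big\{(\tau\Lambda)^{-1/2},\ (k\tau^2\Lambda)^{-1/3}\big\}.$$
*For every randomized algorithm that uses $T$ iterations of $k$ queries, there is a game with uniform $\pi_{\rm ref}$ on $\mathrm{poly}(k/\tau)$ responses on which its output satisfies $\mathrm{Hel}^2(\hat\pi,\pi^*)\ge c/\Lambda$ with probability at least $1/20$.*

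These games have $D_{\max}=O(\Lambda)$, and KL divergence dominates $\mathrm{Hel}^2$. Theorem 5 is therefore optimal in $\tau$ and $k$ up to logarithms. By Eq. (1), the duality gap is at least $2c\tau/\Lambda$ on the same event. Taking $\tau=\tilde\Theta(\epsilon)$ shows that Theorem 6 is also optimal up to logarithms, among bounds that hold uniformly in $\tau$.

The proof is in Appendix B. For the first term, we hide a chain of responses in which each one reveals only the next. For the second, we encode a linear system with a random unitary matrix. Each iteration increases the expected squared norm of the posterior mean of its solution by only a constant, however the $k$ opponents are chosen.

## 5 Related Work

**RLHF under General Preferences.** Nash-MD (Munos et al., 2024) and INPO (Zhang et al., 2024) have $O(1/T)$ last-iterate rates. Magnetic mirror descent converges linearly with iteration complexity $\tilde O(\tau^{-2})$ (Sokota et al., 2023). Extragradient improves this to $\tilde O(\tau^{-1})$ (Cen et al., 2021; Zhou et al., 2025). Tiapkin et al. (2025) study parameterized policies, and Nan et al. (2026) study exploration from sampled labels. Those questions are separate from the one considered here.

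**Query Complexity of Games.** Karmarkar et al. (2026), Kornowski and Shamir (2025), and Wu and Fang (2026) determine the total number of matrix-vector products needed for a zero-sum game. Dividing their lower bound by $k$ gives $\tilde\Omega(\epsilon^{-2/3}/k)$ iterations, which is far below the rate in Table 1 when $k$ is large.

**Lower Bounds for Adaptive Queries.** Hidden chains are a classical tool in parallel optimization (Nemirovski, 1994), and Simchowitz et al. (2018) hide planted structure from matrix-vector queries with Gaussian noise. Our first construction combines these ideas. Our second follows Braverman et al. (2020) in using the fact that the unexplored part of a random matrix remains random. Dereziński et al. (2026) and Shamir (2026) prove lower bounds for linear systems in unrestricted dimension. We need a bound for parallel queries in dimension $O(kT)$, because the dimension determines the size of the payoffs.

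## 6 Conclusion and Future Work

We determined, up to logarithmic factors, how the iteration complexity of the regularized preference game depends on the regularization and on the number of opponents per iteration.

Like the theorems of Zhang et al. (2024), ours concern exact win rates and tabular updates. They count rounds of feedback and do not bound the computation between rounds. We have not shown that the dependence on $D$ or on $\log(1/\epsilon)$ is optimal. Settling these dependences and implementing PNPO through a pairwise loss for parameterized policies are natural next steps.

## A Proofs for Section 3

We begin with the regularity of the split. The functions $f$ and $g$ are nondecreasing, $0<f\le3$, and $f$ is $3$-Lipschitz. Also $g(u)=0$ for $u\le\log2$, and $\|x(\theta)\|_1\le3+\delta\le4$.

For a differentiable convex function $F$, write $B_F(\theta,\theta')=F(\theta)-F(\theta')-\langle\nabla F(\theta'),\theta-\theta'\rangle$. Let $\ell=\log(1/\delta)\ge1$ and $\sigma=18\ell\delta=0.036/\gamma$.

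**Lemma 8 (Smoothness of the Split).** *There are convex functions $F,G$ with $\nabla F=p$ and $\nabla G=q$ such that*
$$\tfrac16\big\langle\pi,(f(\theta)-f(\theta'))^2\big\rangle\le B_F(\theta,\theta')\le\tfrac32\|\theta-\theta'\|_\infty^2,$$
$$\tfrac1{2\sigma}\|q(\theta)-q(\theta')\|_1^2\le B_G(\theta,\theta')\le\tfrac\sigma2\|\theta-\theta'\|_\infty^2.$$
*Moreover, $\|a(\theta)-a(\theta')\|_1\le10\|\theta-\theta'\|_\infty$.*

*Proof.* We use the following standard fact (Nesterov, 2018, Theorem 2.1.5). If a convex function on a finite-dimensional normed space has a $\rho$-Lipschitz gradient, then its Bregman divergence lies between $\frac1{2\rho}$ times the squared dual norm of the gradient difference and $\frac\rho2\|\theta-\theta'\|^2$. Applying this coordinatewise to $F(\theta)=\langle\pi,\int_0^\theta f\rangle$ gives the first line.

Let $\Gamma(u)=\int_{-\infty}^ug$ and $G(\theta)=\langle\pi,\Gamma(\theta-\lambda(\theta))\rangle+\delta\lambda(\theta)$. Write $\lambda,q$ and $\lambda',q'$ for the values at $\theta$ and $\theta'$. Convexity of $\Gamma$ gives
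$$G(\theta')\ge G(\theta)+\langle q,\theta'-\theta\rangle+(\lambda'-\lambda)(\delta-\|q\|_1).$$
The last term is nonnegative, because $\|q\|_1\le\delta$ with equality when $\lambda>0$. So $G$ is convex with subgradient $q$.

Next, $g'\le3(\ell g+\delta)$ almost everywhere. For $t=e^u\in(2,3]$ we have $\ell g+\delta=\varphi'(t)$ and $g'=t\varphi'(t)$. For $t>3$ we have $\ell g+\delta=1+\ell(t-3)\ge t/3$ and $g'=t$.

The map $\lambda(\cdot)$ is $1$-Lipschitz, since $\lambda+\|\theta-\theta'\|_\infty$ is feasible for $\theta'$. Therefore
$$\|q-q'\|_1\le3\big(\ell\|q\|_1+\ell\|q'\|_1+\delta\big)\cdot2\|\theta-\theta'\|_\infty\le\sigma\|\theta-\theta'\|_\infty.$$
Thus $\nabla G=q$, and the second line follows.

Finally, $x$ is $4$-Lipschitz with norm at most $4$, and $s\le1$ is $(1/\log2)$-Lipschitz. Hence $a$ is $10$-Lipschitz. ∎

### A.1 Proof for Lemma 2

The map $\theta\mapsto\gamma Mx(\theta)$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. Two fixed points satisfy $\langle x(\theta)-x(\theta'),\theta-\theta'\rangle=0$ by skew-symmetry. Lemma 8 then gives $x(\theta)=x(\theta')$, and hence $\theta=\theta'$.

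Write $\theta,x,q,\lambda,s$ for the values at the fixed point. Define
$$r=x/\pi,\qquad\phi(r)=r\log r-r+1,\qquad\mathcal E=\langle\pi,\phi(r)\rangle,\qquad\kappa=1-\langle\pi,e^{s\theta}\rangle.$$
Since $\langle x,\theta\rangle=\gamma x^\top Mx=0$, we have $\kappa=\langle\pi,\psi\rangle$ with $\psi=1-e^{s\theta}+s\theta r$. We claim that
$$\kappa\ge s\mathcal E,\qquad\text{and}\qquad\kappa\ge\delta/2\ \text{ if }\lambda>0.\tag{5}$$

Consider one coordinate. If $\theta\le\log2$, then $r=e^\theta$, and $r^s\le1-s+sr$ gives $\psi\ge s\phi(r)$.

If $\theta>\log2$, monotonicity of $f$ and $g$ gives $\max\{2,e^{\theta-\lambda}\}\le r\le e^\theta$. Since $s\theta=s(\theta-\lambda)+(1-s)\log2$, we get $s\log r\le s\theta\le\log r$. The function $u\mapsto1-e^u+ur$ is increasing for $u\le\log r$. Hence
$$\psi\ge1-r^s+sr\log r\ge s\phi(r).$$
This proves the first claim, and it shows that $\psi\ge0$ everywhere.

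At a coordinate with $q>0$ we also have $s\theta\ge\log2$. The same monotonicity gives
$$\psi\ge r\log2-1\ge(r-2)\log2\ge(q/\pi)\log2.$$
When $\lambda>0$ we have $\|q\|_1=\delta$, so summing proves the second claim.

Now let $\nu=x/\|x\|_1$. For any policy $u$, $\langle b,u\rangle=\tau\mathrm{KL}(u\|\pi)-\tau\mathrm{KL}(u\|\pi_{\rm ref})$. By Eq. (1),
$$\pi^{*\top}M\nu=J(\pi^*,\nu)-\tfrac12+\tau K-\tau\mathrm{KL}(\nu\|\pi)\ge\tau K-\tau\mathrm{KL}(\nu\|\pi).$$
Also $\mathcal E=\|x\|_1\mathrm{KL}(\nu\|\pi)+\phi(\|x\|_1)\ge\|x\|_1\mathrm{KL}(\nu\|\pi)$. Using $\pi^+=\pi e^{s\theta}/(1-\kappa)$, Eq. (5), and $\gamma\tau\le\frac12$, we obtain
$$\mathrm{KL}(\pi^*\|\pi^+)=K-\gamma s\,\pi^{*\top}Mx+\log(1-\kappa)\le K-\gamma\tau s\|x\|_1K-\kappa/2.\tag{6}$$
If $\kappa\ge\delta/2$, the decrease is at least $\delta/4$. Otherwise $\lambda=0$, so $s=1$ and $\|x\|_1=1-\kappa\ge\frac12$. The decrease is then at least $\gamma\tau K/2$.

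It remains to bound the two distances. If $K\ge\delta/4$, both are at most $5\le10\sqrt{K/\delta}$. If $K<\delta/4$, Eq. (6) gives $\kappa\le2K<\delta/2$, so $a^\circ=x$ and $\|x\|_1\le1$. By Cauchy–Schwarz and $(\sqrt r-1)^2\le\phi(r)$,
$$\|x-\pi\|_1\le2\sqrt{\mathcal E}\le\sqrt{8K}.\qquad∎$$

### A.2 Proof for Lemma 3

**Cost.** Throughout the run, $\theta=\vartheta+\gamma Mv$, where $v$ starts at zero and follows
$$v\leftarrow\frac{v+\alpha(q(\vartheta)-q(\bar\vartheta))}{1+\alpha}.$$
We store $\vartheta$ and $v$. For a queried response $y$, the column $Me_y$ is known, and skew-symmetry gives
$$\theta(y)=\vartheta(y)-\gamma\langle Me_y,v\rangle.$$
So once $M(p(\bar\theta)+q(\bar\vartheta))$ is known, an entire epoch can be run without queries. At its end, two queries give $Mv$ and hence all of $\theta$. The total is $O(R)$ queries.

**Accuracy.** Let $W=B_F(\theta,\theta^\circ)+B_G(\vartheta,\theta^\circ)$, and let $\bar W$ be its value at the start of the epoch. Put $p^\circ=p(\theta^\circ)$ and $q^\circ=q(\theta^\circ)$, and define
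$$\Delta_p=p(\theta)-p^\circ,\qquad\Delta_q=q(\vartheta)-q^\circ,\qquad\bar\Delta_q=q(\bar\vartheta)-q^\circ,$$
$$\zeta_1=\gamma M(\hat p-p^\circ+\Delta_q),\qquad\zeta_2=\gamma M(\hat p-p^\circ+\bar\Delta_q).$$
The updated pair is a convex combination of $(\theta+\alpha\zeta_1,\vartheta+\alpha\zeta_2)$, with weight $1/(1+\alpha)$, and $(\theta^\circ,\theta^\circ)$, where $W$ vanishes. By convexity and Lemma 8,
$$(1+\alpha)W^{\rm new}\le W+\alpha\big(\langle\Delta_p,\zeta_1\rangle+\langle\Delta_q,\zeta_2\rangle\big)+\alpha^2\big(\tfrac32\|\zeta_1\|_\infty^2+\tfrac\sigma2\|\zeta_2\|_\infty^2\big).$$

Take the expectation over the current sample set, for which $\mathbb E\hat p=p(\theta)$. By skew-symmetry, the expectation of the first bracket is
$$\gamma\Delta_q^\top M\bar\Delta_q\le3\gamma\sqrt{2\sigma W}\sqrt{2\sigma\bar W}\le\tfrac18(W+\bar W).$$

For the second bracket, put $w=f(\theta)-f(\bar\theta)$. Independence of the inclusions gives
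$$\mathbb E\|\hat p-p(\bar\theta)\|_1^2\le\langle\pi,w^2\rangle+\langle\pi,|w|\rangle^2\le2\langle\pi,w^2\rangle\le24(W+\bar W).$$
Lemma 8 also gives $\|p(\bar\theta)-p^\circ\|_1^2\le6\bar W$, $\|\Delta_q\|_1^2\le W$, and $\|\bar\Delta_q\|_1^2\le\bar W$. Hence $\mathbb E\|\zeta_j\|_\infty^2\le27\cdot31\,\gamma^2(W+\bar W)$ for $j=1,2$. By the choice of $\alpha$, the quadratic term has expectation at most $\frac\alpha8(W+\bar W)$.

Combining the two bounds and rearranging,
$$\mathbb EW^{\rm new}-\frac{\bar W}3\le\frac{1+\alpha/4}{1+\alpha}\Big(W-\frac{\bar W}3\Big).$$
The factor is at most $1-\alpha/2$. After $N$ updates, $\mathbb EW\le(\frac13+\frac23e^{-2})\bar W\le\bar W/2$.

Initially $\|\theta-\theta^\circ\|_\infty\le3\gamma\|\pi-x(\theta^\circ)\|_1$, so $W=O(\gamma^2K/\delta)$ by Lemma 2. At the end, Lemma 8 gives
$$\|\tilde a-a^\circ\|_1\le30\gamma\big(\|\Delta_p\|_1+\|\Delta_q\|_1\big)=O(\gamma\sqrt W).$$
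Jensen's inequality completes the proof. ∎

### A.3 Proof for Proposition 4

Clipping produces a policy in $\Pi_0$, and $\Pi_0$ is closed under normalized geometric means. So all iterates lie in $\Pi_0$. Since $1/\delta=O(\gamma\log(2\gamma))$, each of $\gamma,1/\delta,d,m,H,1/\beta$ is at most $e^{O(L)}$. Let $\beta'=\beta/(4mH)$.

Let $\mathrm{Step}^\circ$ be the procedure $\mathrm{Step}$ with $\tilde a$ replaced by $a^\circ$, using the same rounding vector $u$. It does not depend on the sample sets.

**Lemma 9 (Effect of Rounding).** *Fix $\pi\in\Pi_0$ with $K\le2d$, and use independent sample sets. Each of the following holds with probability at least $1-\beta'$:*

1. $\mathrm{KL}(\pi^*\|\mathrm{Step}^\circ(\pi))\le(1-\mu)K+d/(4m)$.
2. $\mathrm{Step}(\pi)=\mathrm{Step}^\circ(\pi)$.

*Proof.* Let $e$ be the error made in rounding $a^\circ$. Its coordinates are independent and centered, with $|e(y)|\le\xi$ and $\mathbb Ee(y)^2\le\xi|a^\circ(y)-\pi(y)|$. Put $\zeta=\gamma Me$. By Lemma 2,
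$$v:=9\gamma^2\xi\|a^\circ-\pi\|_1=O\big(\gamma^2\delta^{-1/2}e^{-C_1L}d\big).$$
Then $\mathbb E\zeta(y)^2\le v$. For large $C_1$ we have $3\gamma\xi\le1$, so the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E\exp(\zeta(y))\le\exp(v)$.

Before clipping, the policy is proportional to $\pi^+\exp(\zeta)$. Its divergence from $\pi^*$ exceeds $\mathrm{KL}(\pi^*\|\pi^+)$ by
$$\big[\log\langle\pi^+,\exp(\zeta)\rangle-\langle\pi^+,\zeta\rangle\big]+\langle\pi^+-\pi^*,\zeta\rangle.$$
The bracket is nonnegative with mean at most $v$. By Pinsker's inequality, the other term has mean absolute value at most $\sqrt{2Kv}$. For large $C_1$, Markov's inequality bounds the sum by $d/(4m)$ with probability $1-\beta'$. Lemma 2 and $K\le2d$ give $\mathrm{KL}(\pi^*\|\pi^+)\le(1-\mu)K$.

Clipping does not increase $\sum_y[\pi^*(y)\log(\pi^*(y)/z(y))-\pi^*(y)+z(y)]$ as a function of the positive vector $z$. Indeed, each summand is convex and is minimized at $\pi^*(y)$, which lies in the clipping interval. Normalization minimizes the same expression over multiples of $z$. This proves the first statement.

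For the second, the roundings of $\tilde a$ and $a^\circ$ differ at $y$ with conditional probability at most $|\tilde a(y)-a^\circ(y)|/\xi$. By Lemma 3, they differ somewhere with probability $O(\gamma^2\delta^{-1/2}2^{-R/2}e^{C_1L})$. This is at most $\beta'$ for large $C_2$. ∎

We first analyze the *ideal trajectory*, which uses $\mathrm{Step}^\circ$ throughout and is therefore independent of the seeds. We write it as $(\pi_t)$ and put $d_t=\mathrm{KL}(\pi^*\|\pi_t)$.

**Contraction.** Let $\pi_t'=\mathrm{Step}^\circ(\pi_{t-1})$, and let $e^{-h_t}$ be the total mass of $(\pi_t')^{1-\omega}\pi_{t^-}^\omega$. For any policy $z$,
$$\mathrm{KL}(z\|\pi_t)=(1-\omega)\mathrm{KL}(z\|\pi'_t)+\omega\mathrm{KL}(z\|\pi_{t^-})-h_t.$$
Taking $z=\pi_t$ gives $h_t\ge\omega\,\mathrm{Hel}^2(\pi_t,\pi_{t^-})$. Taking $z=\pi^*$ and applying Lemma 9, with probability at least $1-m\beta'$ we have, for all $t\le m$,
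$$d_t\le(1-\omega)(1-\mu)d_{t-1}+\omega d_{t^-}-h_t+\frac d{4m}.\tag{7}$$
The hypothesis of Lemma 9 is maintained, because Eq. (7) inductively gives $d_t\le d+td/(4m)\le2d$.

To unroll Eq. (7), consider a random walk from $m$ down to $0$. At $t$ it makes a *plain move* to $t-1$ with probability $1-\omega$, and it *jumps* to $t^-$ otherwise.

For a given $j\in\{1,\dots,m\}$, at most $I$ indices $t$ satisfy $t^-<j<t$, one for each value of $t-t^-$. So the walk makes a plain move from $j$ with probability at least $1-(I+1)\omega=\frac78$. Let $X\le m$ be the number of plain moves, so that $\mathbb EX\ge\frac78m$.

Dropping $h_t$ from Eq. (7) and using convexity of $X\mapsto(1-\mu)^X$ gives
$$d_m\le d\,\mathbb E(1-\mu)^X+\frac d4\le d\Big(1-\frac78(1-e^{-2})\Big)+\frac d4\le\frac d2.$$
Dropping the factor $1-\mu$ instead gives $\frac78\sum_jh_j\le\frac54d$, so $\sum_jh_j\le2d$.

**Number of sampled responses.** We use dyadic chaining, as in the Rademacher–Menshov inequality. Every $t\le m$ reaches $0$ after at most $I$ applications of $t\mapsto t^-$. By Cauchy–Schwarz,
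$$\max_t\pi_t(y)\le2\pi_0(y)+2I\sum_{j=1}^m\Big(\sqrt{\pi_j(y)}-\sqrt{\pi_{j^-}(y)}\Big)^2.$$
Summing over $y$,
$$V:=\sum_y\max_t\pi_t(y)\le2+4Id/\omega=O(\bar dL^2).$$
A response is sampled only if $U_j(y)\le\max_t\pi_t(y)$ for some $j$. Given the ideal trajectory, the number of such pairs $(j,y)$ is a sum of independent indicators with mean $RNV\ge R$. By the Chernoff bound, it is at most $2RNV=O(\gamma^2\bar dL^3)$, except with probability $e^{-R/3}\le\beta/(2H)$.

**Coupling.** The ideal policy $\pi_{t-1}$ is independent of the seeds. Conditionally on it, the sets $S_j$ that it generates are independent sample sets. Apply the second part of Lemma 9 at each ideal policy with $d_{t-1}\le2d$. Outside a further event of probability $m\beta'$, the two procedures agree at every ideal policy. By induction, the actual trajectory then equals the ideal one. The total failure probability is at most $2m\beta'+\beta/(2H)=\beta/H$.

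**Iterations.** Each step needs $O(R)$ iterations in addition to those spent on new responses. The phase therefore takes $O(mL+\gamma^2\bar dL^3/k)$ iterations, where $m=O(1/(\gamma\tau)+d\gamma L)$. By Eq. (4), both $\bar d\gamma$ and $\bar d\gamma^2/k$ are at most $1/(\gamma\tau)$. The total is $O(L^3/(\gamma\tau))$. ∎

### A.4 Proofs for Theorems 5 and 6

By Proposition 4, all $H$ phases succeed with probability at least $1-\beta$. The final error is then at most $D2^{-H}\le\epsilon$. In each phase,
$$\frac1{\gamma\tau}=\max\Big\{\sqrt{\bar d/\tau},\ \big(\bar d/(k\tau^2)\big)^{1/3}\Big\}.$$
The costs of the phases with $d\ge1$ sum geometrically, and there are $O(\log(1/\epsilon))$ phases with $d<1$. This proves Theorem 5.

For $\pi\in\Pi_0$ and any policy $u$, convexity of the KL divergence gives
$$J(u,\pi)-J(u,\pi^*)\le u^\top A(\pi-\pi^*)+\tau\langle\log(\pi/\pi_{\rm ref}),\pi-\pi^*\rangle\le\tfrac32\|\pi-\pi^*\|_1.$$
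Since $J(u,\pi^*)\le\frac12$, we get $\mathrm{DualGap}(\pi)\le3\sqrt{2\mathrm{KL}(\pi^*\|\pi)}$.

Thus the output in Theorem 6 has gap at most $\epsilon/2$ in the $\tau'$-regularized game. Passing to $\tau$ adds at most $2(\tau'-\tau)D_{\max}\le\epsilon/2$. Substituting $\tau'\ge\epsilon/(4D_{\max})$ into Theorem 5 gives the iteration bound. ∎

## B Proofs for Section 4

Auxiliary notation in this appendix is independent of Appendix A. Our random matrices are valid games only with high probability. We extend the algorithm arbitrarily to all transcripts, keeping its query limits. It suffices to show that, with probability at least $1/20$, the random game is valid and the algorithm fails. Averaging then gives a fixed hard game.

### B.1 Proof for the First Term of Theorem 7

**Construction.** Suppose $T\le c(\tau\Lambda)^{-1/2}$. Let $\mathcal Y=\{1,\dots,n\}$, where $n=\lceil(k/\tau)^C\rceil$ for a large universal constant $C$. Put $m=2T+2$ and $\rho=\log((n-m)/m)$.

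Let $y_0=1$, and let $y_1,\dots,y_{m-1}$ be distinct uniformly random elements of $\{2,\dots,n\}$. Define
$$E_t=\sum_{i=1}^t2m(m-i)\tau\rho\,\big(e_{y_i}e_{y_{i-1}}^\top-e_{y_{i-1}}e_{y_i}^\top\big),\qquad E=E_{m-1},$$
$$\bar A=E+m\tau\rho\,(e_1\mathbf 1^\top-\mathbf 1e_1^\top).$$
For small $c$, the entries of $\bar A$ are at most $3m^2\tau\rho\le\frac14$ in absolute value.

Let $\bar\pi$ spread mass $\frac12$ uniformly on the chain and mass $\frac12$ uniformly off it. Direct substitution gives $\bar A\bar\pi=\tau\rho\,\mathbf 1_{\rm chain}+\text{const}$. So $\bar\pi$ is the Nash policy of $\bar A$.

The game is $A=\bar A+\sigma G$, where $\sigma=\tau/(100\sqrt{\log n})$ and $G$ is skew-symmetric with independent standard Gaussian entries above the diagonal. With probability at least $0.9$, all entries of $\sigma G$ are at most $\tau/20$ in absolute value, and the game is valid. On this event, Pinsker's inequality and the two fixed-point equations give
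$$\tau\|\pi^*-\bar\pi\|_1^2\le\tau\langle\pi^*-\bar\pi,\log(\pi^*/\bar\pi)\rangle=\langle\pi^*-\bar\pi,\sigma G\bar\pi\rangle.$$
Hence $\|\pi^*-\bar\pi\|_1\le\frac1{20}$. In particular, $\pi^*$ gives mass at least $\frac15$ to $Y=\{y_{T+1},\dots,y_{m-1}\}$.

**Hiding the chain.** Fix the algorithm's randomness. We may assume that iteration $t$ queries the $k$ orthonormal columns of a matrix $U_t$, orthogonal to all earlier queries. Let $P_t$ project onto the orthogonal complement of the earlier queries. By skew-symmetry, the only new information is $P_t(E+\sigma G)U_t$.

By orthogonal invariance and induction, $P_tGP_t$ is a standard skew Gaussian matrix on the range of $P_t$, conditionally on the chain and the past. We may therefore replace $G$ by an independent copy $G_t$ in each iteration.

Compare this with a reference process whose answer is $P_t(E_t+\sigma G_t)U_t$. There, $U_t$ depends on the chain only through $y_1,\dots,y_{t-1}$. The matrix $E-E_t$ has operator norm at most $1$ and is supported on $y_t,\dots,y_{m-1}$. Consequently,
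$$\mathbb E_{\rm ref}\|(E-E_t)U_t\|_F^2\le\sum_{i\ge t}\mathbb E_{\rm ref}\|U_t^\top e_{y_i}\|_2^2\le\frac{mk}{n-m}.$$
In an orthonormal basis extending $U_t$, the free entries of the answer are independent Gaussians of variance $\sigma^2$. By the chain rule, the KL divergence from the reference law of the chain and transcript to their true law is at most
$$\frac{Tmk}{2\sigma^2(n-m)}.$$
For large $C$, the total variation distance is thus at most $0.1$.

In the reference process, $\mathbb E\hat\pi(Y)\le m/(n-m)\le0.01$, so $\hat\pi(Y)\le0.1$ with probability at least $0.9$. In the true process, with probability at least $0.7$, the game is valid and $\pi^*(Y)-\hat\pi(Y)\ge0.1$. This implies $\mathrm{Hel}^2(\hat\pi,\pi^*)\ge0.01$. ∎

### B.2 A Parallel Lower Bound for a Unitary System

In this subsection and the next, $\|\cdot\|$ is the Euclidean or operator norm, and $O^*$ is the conjugate transpose of $O$.

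**Lemma 10 (Parallel Queries to a Haar Unitary).** *There is a universal $C_0$ with the following property. Let $O$ be Haar distributed on $U(n)$, and let $b$ be a known unit vector independent of $O$. For $w\in(0,1)$, put*
$$h=(1-w^2)^{-1},\qquad X=(I-wO)^{-1}b.$$
*Suppose an algorithm makes $T\ge1$ rounds of queries, each consisting of $k$ products with $O$ or $k$ products with $O^*$. If $h\ge C_0T$ and $n\ge C_0kh$, its output satisfies $\|\hat X-X\|\ge\sqrt h/4$ with probability at least $1/10$.*

*Proof.* Fix $b$ and the algorithm's randomness. Orthonormalize the queries of each round against the subspace on which the answer is already known, and reveal the answers one at a time.

**Posterior mean.** At any moment, $O$ is known on some subspace. Let $K$ equal $O$ on that subspace and zero on its orthogonal complement. Define
$$P=I-K^*K,\qquad Q=I-KK^*,\qquad R=(I-wK)^{-1}.$$
By invariance of Haar measure, $O-K$ is conditionally a Haar isometry from the range of $P$ to the range of $Q$. These ranges have dimension at least $n/2$.

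The conditional law of $O-K$ is invariant under multiplication by a phase, so the conditional mean of $O^j$ is $K^j$. Hence $R$ is the conditional mean of $(I-wO)^{-1}$, and it is a martingale. So is
$$Z=R+R^*-I=R(I-w^2KK^*)R^*=R^*(I-w^2K^*K)R\succeq0,$$
which starts at $I$. For every vector $z$,
$$\|RQ\|_F^2\le\operatorname{tr}Z,\qquad\|PRz\|^2\le z^*Zz,\qquad\|PRQ\|\le1.\tag{8}$$
The first two bounds follow from the formulas for $Z$. For the third, take $u$ in the range of $Q$ and put $y=Ru=u+wKy$. Since $u\perp Ky$, we have $\|Py\|^2=\|y\|^2-\|Ky\|^2\le\|u\|^2$.

**One query.** A query adds $uv^*$ to $K$. For a product with $O$, the algorithm chooses $v$, and $u$ is a uniform unit vector in the range of $Q$. For a product with $O^*$, it chooses $u$, and $v$ is uniform in the range of $P$. In both cases,
$$R^{\rm new}-R=\frac{w\,Ruv^*R}{1-w\,v^*Ru}.\tag{9}$$

If $u$ is uniform on the unit sphere of $\mathbb C^d$, $d\ge9$, and $\|a\|\le1$, then every matrix $B$ satisfies
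$$\mathbb E\frac{\|Bu\|^2}{|1-a^*u|^2}\le\frac8d\|B\|_F^2.\tag{10}$$
To see this, apply Cauchy–Schwarz to each row of $B$, using $\mathbb E|u_1|^4\le2/d^2$ and
$$\mathbb E|1-a^*u|^{-4}\le16\,\mathbb E(1-|u_1|^2)^{-4}=16\,\frac{d-1}{d-5}\le32.$$
Since $\|PRQ\|\le1$, Eq. (10) applies to the denominator in Eq. (9) for both kinds of query, with $8/d\le16/n$.

**One round.** Consider a round of products with $O$ and a fixed vector $z$. Let $\Pi$ and $\Pi'$ project onto the span of the round's unanswered queries just before and just after $v$ is answered. By Eq. (8), $\|\Pi'RQ\|_F^2\le k$. The martingale property and Eqs. (9)–(10) give, conditionally on the past,
$$\mathbb E\|\Pi'R^{\rm new}z\|^2\le\|\Pi Rz\|^2-\Big(1-\frac{16k}n\Big)|v^*Rz|^2.$$
We have $16k/n\le\frac12$, and at the start of the round $\mathbb E\|\Pi Rz\|^2\le\mathbb Ez^*Zz=\|z\|^2$. Telescoping yields
$$\mathbb E\sum_{\rm round}|v^*Rz|^2\le2\|z\|^2.\tag{11}$$
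For a round of products with $O^*$, apply Eq. (11) to the Haar matrix $O^*$ and sum over an orthonormal basis of vectors $z$. This gives
$$\mathbb E\sum_{\rm round}\|Ru\|^2\le2n.\tag{12}$$

Stop the algorithm as soon as $b^*Zb>200$ or $\operatorname{tr}Z>200n$. By the maximal inequality for nonnegative martingales, this happens with probability at most $0.01$.

Before stopping, Eqs. (8)–(10) bound the conditional second moment of an increment of $Rb$. The bound is $3200|v^*Rb|^2$ for a product with $O$, and $3200\|Ru\|^2/n$ for a product with $O^*$. By Eqs. (11)–(12), the posterior mean $\bar X$ of $X$ at termination satisfies
$$\mathbb E\|\bar X\|^2\le1+6400T.\tag{13}$$

**Size of the solution.** The formula for $Z$ with $K=O$ gives $\|X\|^2=h(2\operatorname{Re}b^*X-1)$, so $\mathbb E\|X\|^2=h$.

We use the identity $\mathbb E|\operatorname{tr}O^j|^2=\min\{j,n\}$ for $j\ge1$ (Diaconis and Evans, 2001). By conjugation invariance,
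$$\mathbb E|b^*O^jb|^2=\frac{\mathbb E|\operatorname{tr}O^j|^2+n}{n(n+1)}\le\frac2n.$$
Different powers are uncorrelated by phase invariance, so $\operatorname{Var}(b^*X)\le2h/n$. For large $C_0$, Chebyshev's inequality gives $\|X\|^2\ge h/2$ with probability at least $0.99$.

**Conclusion.** Suppose the lemma fails. Then, with probability at least $0.88$, the algorithm is not stopped, $\|X\|^2\ge h/2$, and $\|\hat X-X\|<\sqrt h/4$.

Let $\hat u=\hat X/\|\hat X\|$, with $\hat u=0$ if $\hat X=0$ or the algorithm is stopped. On the event above, $\operatorname{Re}\hat u^*X\ge\sqrt{h/2-h/16}$. Applying Cauchy–Schwarz on its complement gives
$$\mathbb E\operatorname{Re}\hat u^*X\ge\big(0.88\sqrt{7/16}-\sqrt{0.12}\big)\sqrt h\ge0.2\sqrt h.$$
But the left side equals $\mathbb E\operatorname{Re}\hat u^*\bar X$, which is at most $\sqrt{1+6400T}$ by Eq. (13). This is a contradiction for large $C_0$. ∎

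### B.3 Proof for the Second Term of Theorem 7

Suppose $T\le c(k\tau^2\Lambda)^{-1/3}$. In Lemma 10, take $h=C_0(2T+1)$ and $n=\lceil C_0kh\rceil$, and let $b$ be uniform on the unit sphere. Then $\log n=O(\Lambda)$. Below, $\varepsilon_0$ is a small constant, and $C$ denotes universal constants independent of $\varepsilon_0$ and $c$.

**A skew-symmetric system.** Let $S=O-O^*$ and $\lambda=1/w-w\ge1/h$. Then $\lambda I-S=w^{-1}(I-wO)(I+wO^*)$. So $z=(\lambda I-S)^{-1}b$ satisfies
$$X=w^{-1}(I+wO^*)z,\qquad z=\frac w{1+w^2}\big[X+(I+wO^*)^{-1}b-b\big].\tag{14}$$
Since $-O^*$ is also Haar distributed, $\mathbb E\|z\|^2\le Ch$.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that $S$ becomes a real skew-symmetric matrix. The direction of $z$, the vector $b$, and each column of $O$ are uniform on the sphere. By Markov's inequality and the Gaussian tail bound for coordinates on a sphere, with probability at least $0.95$,
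$$\|z\|^2\le Ch,\qquad\|z\|_\infty\le C\sqrt{\frac{h\log n}n},\qquad\max\Big\{\|b\|_\infty,\max_{i,j}|S_{ij}|\Big\}\le C\sqrt{\frac{\log n}n}.\tag{15}$$

**The game.** Let $\rho=\varepsilon_0\sqrt{n/(h\log n)}$ and $\mathcal Y=\{1,\dots,2n\}\times\{\pm1\}$. Define
$$A\big((i,s),(j,s')\big)=\frac\tau\lambda\big[2n\,ss'S_{ij}+\rho(sb_i-s'b_j)\big].$$
On the event (15), the entries are at most $C\tau h\sqrt{n\log n}\le Cc^{3/2}$ in absolute value. So the game is valid for small $c$. Each iteration on $A$ can be simulated by one round of products with $O$ and one round with $O^*$.

**Its Nash policy.** Work on the event (15). Put $x=\rho z$, so that $\|x\|_\infty\le C\varepsilon_0\le\frac12$. Define the policy
$$\bar\pi(i,s)=\frac{1+sx_i}{4n}.$$
Since $Sx+\rho b=\lambda x$, we have $(A\bar\pi)(i,s)=\tau sx_i+\text{const}$. Hence $\mathrm{br}(\bar\pi)\propto\bar\pi e^\psi$, where
$$\psi(i,s)=sx_i-\log(1+sx_i)\in[0,x_i^2].$$
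By Eq. (1) and $e^\psi\le1+\psi+\psi^2$,
$$\mathrm{Hel}^2(\bar\pi,\pi^*)\le\mathrm{KL}(\bar\pi\|\mathrm{br}(\bar\pi))\le\langle\bar\pi,\psi^2\rangle\le\frac{\|x\|_\infty^2\|x\|^2}{2n}\le\frac{C\varepsilon_0^4}{\log n}.$$

**Reduction.** From the output $\hat\pi$, define $\hat x_i=\min\{4n\hat\pi(i,+1),2\}-1$. Use one more product with $O^*$ to form
$$\hat X=w^{-1}(I+wO^*)\hat x/\rho.$$
The whole procedure takes $2T+1$ rounds.

Suppose that (15) holds and $\mathrm{Hel}^2(\hat\pi,\pi^*)\le\varepsilon_0^4/\log n$. Since $|u-v|\le2\sqrt2\,|\sqrt u-\sqrt v|$ for $u,v\in[0,2]$,
$$\|\hat x-x\|^2\le32n\,\mathrm{Hel}^2(\hat\pi,\bar\pi)\le\frac{C\varepsilon_0^4n}{\log n}.$$
By Eq. (14), $\|\hat X-X\|\le C\varepsilon_0\sqrt h<\sqrt h/4$ for small $\varepsilon_0$.

Lemma 10 says that this inequality fails with probability at least $0.1$. Therefore, with probability at least $0.05$, the event (15) holds and $\mathrm{Hel}^2(\hat\pi,\pi^*)>\varepsilon_0^4/\log n$. This is at least $c/\Lambda$ for small $c$, which completes the proof of Theorem 7. ∎
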